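# A Hurwitz Theorem for the Weisfeiler Lehman Test on Combinatorial Complexes: Sharp Resolution of Topological Neural Networks on Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The expressive power of topological neural networks is usually demonstrated on selected pairs of inputs. We prove a guarantee that holds for every mesh on a compact connected surface of Euler characteristic $\chi<0$. The Combinatorial Complex Weisfeiler-Lehman (CCWL) test gives the same stable color to at most $84|\chi|$ cells, however large the mesh is. The test needs no coordinates, orientation or cyclic order of neighbors. The bound is attained on every closed surface with $\chi<0$, and it extends Hurwitz's bound from automorphisms to color refinement. On each of these closed surfaces, the graph and hypergraph WL tests can collapse $n$ cells into $O(\log n)$ colors. Part-whole relations therefore give an exponential gain in resolution over set-type relations on the same cells. As an application, at most $84|\chi|+1$ runs of CCWL form a complete isomorphism invariant.

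## 1. Introduction

Combinatorial complexes combine the set-type relations of hypergraphs with the part-whole relations of cell complexes (Hajij et al., 2022). Anonymous (2026) introduced the CCWL test as a common measure of message passing on these domains. That work asks which neighborhoods are needed, how much they add to graph and hypergraph message passing, and how close the test comes to deciding isomorphism.

A basic measure of such a test is its resolution. Cells of equal color receive equal embeddings from every network that the test bounds, so a large color class limits all cell-level predictions. On arbitrary complexes the classes can be arbitrarily large. We ask whether the topology of the domain can force them to be small.

For true symmetries the answer is classical. A map on a closed surface with $\chi<0$ has at most $84|\chi|$ automorphisms. This is the bound $84(g-1)$ of Hurwitz (1893), doubled to allow reflections. Its proof views the surface as a branched cover of its quotient.

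That proof does not apply to CCWL. The test aggregates unordered multisets, so its colors need not define a covering. Classes of flags can have different sizes: on an antiprism they differ by a factor of two. For slightly weaker tests, we show that such factors accumulate without limit. For CCWL, the Hurwitz bound nevertheless survives with its exact constant.

**Contributions:**

- **(Hurwitz bound)** On every polygonal mesh with $\chi<0$, each stable CCWL class has at most $84|\chi|$ cells (Theorem 4.10). This is optimal on every closed surface with $\chi<0$ (Proposition 4.11).
- **(Necessary neighborhoods)** Among refinements along incidences, a bound independent of the mesh holds exactly when both vertex-edge and edge-face incidences are used. Otherwise $O(\log n)$ colors can remain (Theorem 4.12).
- **(Completeness)** A number of CCWL runs depending only on the surface decides mesh isomorphism (Theorem 5.2).

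## 2. Related Works

**Expressive Power of Topological Deep Learning.** CCWL extends the simplicial and cellular WL tests of Bodnar et al. (2021a;b). Vialle et al. (2026) show that boundary and co-boundary messages suffice on cell complexes. Eitan et al. (2025) show that complexes of equal size with a common cover are indistinguishable. In particular, equal CCWL histograms do not imply isomorphism, so one direction of Lemma 4.4 in Anonymous (2026) fails. These results compare tests or exhibit failures. They do not bound the size of color classes.

**Weisfeiler-Lehman Tests on Surfaces.** Known completeness results use tuples of vertices or edges. Graphs of genus $g$ have WL dimension $O(g)$ (Grohe & Kiefer, 2019), and planar graphs have dimension two (García et al., 2026). De Santis et al. (2026) identify all embedded graphs on oriented surfaces by refining pairs of directed edges, using the cyclic order at each vertex, in time $O(m^3\log m)$ for $m$ edges. Our bound concerns single cells and uses no cyclic order.

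**Hurwitz-Type Bounds.** Thomassen (1991) and Babai (1991) bounded vertex-transitive graphs of given genus. The closest earlier statement is Babai's bound of $84|\chi|$ vertices for maps with the same cyclic pattern of faces at every vertex. We allow any number of classes and assume only equal counts.

Simplifying a map by contracting classes of edges goes back to Hopcroft & Wong (1974). It is used for automorphism groups by Kawarabayashi et al. (2020) and for WL colorings by Kiefer & Neuen (2022). We borrow this strategy and the standard combinatorial Gauss-Bonnet count. The new step is a set of reductions that preserve counting regularity and never shrink the largest class.

*Table 1.* Worst case over meshes with $n$ cells on a fixed closed surface with $\chi<0$.

| Partition | Largest class | Number of classes |
|---|---|---|
| Automorphism orbits (Hurwitz) | $\le 84\lvert\chi\rvert$ | $\Theta(n)$ |
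| Graph WL (Theorem 4.12) | $\Theta(n)$ | $O(\log n)$ |
| Hypergraph WL (Theorem 4.12) | $\Theta(n)$ | $O(\log n)$ |
| CCWL (Theorem 4.10) | $84\lvert\chi\rvert$ | $\Theta(n)$ |

## 3. Preliminaries

Surfaces are compact and connected. They may be non-orientable, and they may have boundary unless called closed.

**Definition 3.1 (Mesh).** *A mesh is a finite regular cell decomposition of a surface. Its vertices, edges and faces have ranks $0,1,2$. For a cell $\sigma$, the sets $\mathcal B(\sigma)$ and $\mathcal C(\sigma)$ consist of the incident cells of rank one lower and one higher. A flag is an incident triple of a vertex, an edge and a face.*

Faces can have any number of sides, and vertex degrees are unrestricted.

**Definition 3.2 (CCWL Test).** *The initial color of a cell records its rank and any input features. Each round applies the injective update*
$$c^{(t+1)}(\sigma)=\mathrm{HASH}\big(c^{(t)}(\sigma),\,c^{(t)}_{\mathcal B}(\sigma),\,c^{(t)}_{\mathcal C}(\sigma),\,c^{(t)}_{\downarrow}(\sigma),\,c^{(t)}_{\uparrow}(\sigma)\big).$$
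*Here $c_{\mathcal B}$ and $c_{\mathcal C}$ are the color multisets of $\mathcal B(\sigma)$ and $\mathcal C(\sigma)$. The multiset $c_\downarrow$ lists $(c(\tau),c(\delta))$ for $\delta\in\mathcal B(\sigma)$ and $\tau\in\mathcal C(\delta)\setminus\{\sigma\}$. The multiset $c_\uparrow$ is defined with $\mathcal B$ and $\mathcal C$ exchanged. The coloring is stable once its partition stops changing.*

**Definition 3.3 (Equitable Coloring).** *A coloring is equitable if cells of equal color have equal rank, equal $c_{\mathcal B}$ and equal $c_{\mathcal C}$.*

The stable coloring is equitable. Conversely, an equitable color determines $c_\downarrow(\sigma)$: list the co-boundary colors of each $\delta\in\mathcal B(\sigma)$ and remove one copy of $c(\sigma)$. The same holds for $c_\uparrow$. By induction on the rounds, CCWL without input features computes the coarsest equitable coloring.

**Remark.** On closed surfaces our results also cover the reduced rule of Anonymous (2026), which keeps only $c$, $c_\downarrow$ and $c_\uparrow$. Under this rule a vertex or face sees each incident edge exactly once as a bridge $\delta$. Its stable color therefore determines its number $d\ge2$ of edges. An edge sees that vertex or face exactly $d-1$ times, so the stable coloring is again equitable.

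## 4. A Hurwitz Theorem for Combinatorial Complex Weisfeiler Lehman

We pass to the barycentric subdivision, whose vertices are the cells and whose triangles are the flags. We then remove colors until a curvature count applies. The reductions can create parallel edges, so we work in the following class. All proofs for this section are in Appendices A and B.

**Definition 4.1 (Uniform Triangulation).** *A colored triangulation $K$ is a closed surface glued from finitely many triangles along their edges, with a vertex coloring in which each triangle has three distinct colors. Parallel edges are allowed. It is uniform if, for all colors $U,X,Y$, every vertex of color $U$ lies in the same number $t_U(X,Y)$ of triangles colored $\{U,X,Y\}$.*

Write $|U|$ for the number of vertices of color $U$. Each of them has
$$d_U(X)=\tfrac12\sum_Y t_U(X,Y)$$
edges to color $X$. Two colors are *adjacent* if this number is positive. The *level* of a color triple is its number of triangles, $|U|\,t_U(X,Y)$. Let $N(K)$ be the largest level.

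For a nonempty set $\Sigma$ of colors, let $K[\Sigma]$ be the graph of all vertices with these colors and all edges between them. A *$\Sigma$-region* is a component of the complement of $K[\Sigma]$ in the surface. A *side* of a region is an incidence between one of its triangles and an edge of $K[\Sigma]$. If the region is an open disc, its sides form a closed walk. The colors along this walk form its *boundary word*.

**Definition 4.2 (Lenses and Pockets).** *A lens is an $\{X,Y\}$-region that is a disc with two sides. A pocket is a $\{P,U,Q\}$-region that is a disc, contains a vertex, and has boundary word $PUQ$ or $PUQU$. A uniform triangulation is admissible if it has no lens and its surface has $\chi<0$.*

**Lemma 4.3.** *Let a mesh with $\chi<0$ carry an equitable coloring. If the surface is closed, the barycentric subdivision is admissible. Otherwise its double along the boundary is admissible.*

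The next lemma lets us treat all regions of one kind at the same time.

**Lemma 4.4.** *In a uniform triangulation, let two $\Sigma$-regions contain vertices of a common color. If one is a disc, so is the other, and they have equally many triangles of each color triple.*

**Lemma 4.5.** *In an admissible triangulation, take a pocket with the fewest triangles. It contains at most one triangle of each color triple if it has three sides, and at most two if it has four.*

We now have two reductions.

**Lemma 4.6 (Emptying).** *If an admissible $K$ has a pocket, the same surface has an admissible $K'$ with fewer colors and $N(K')\ge N(K)$.*

**Lemma 4.7 (Contraction).** *Let $K$ be admissible and without pockets, and let $d_U(P)=1$. Then the same surface has an admissible $K'$ with fewer colors, such that $N(K')$ is at least the level of every triple of $K$ not containing both $U$ and $P$.*

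Call an admissible $K$ *irreducible* if no admissible $K'$ on the same surface has fewer colors and $N(K')\ge N(K)$.

**Lemma 4.8.** *In an irreducible triangulation, if $d_U(P)=1$ for some $P$, then the vertices of color $U$ have degree at least $11$.*

**Lemma 4.9.** *An irreducible $K$ satisfies $N(K)\le84|\chi|$ if it has three colors, and $N(K)\le48|\chi|$ if it has more.*

These lemmas give the main result.

**Theorem 4.10 (Hurwitz Bound).** *In every equitable coloring of a mesh with $\chi<0$, at most $84|\chi|$ flags share a color triple, and at most $84|\chi|$ cells share a color. In particular, this holds for the stable CCWL coloring with arbitrary input features.*

Automorphisms act freely on flags and preserve the featureless CCWL colors. The theorem therefore contains Hurwitz's bound for meshes. The automorphism bound is not attained in every genus, for example not in genus two. The bound for CCWL always is.

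**Proposition 4.11.** *Every closed surface with $\chi<0$ has a simplicial mesh on which featureless CCWL gives one color to exactly $84|\chi|$ vertices.*

**Remark.** The hypothesis $\chi<0$ is necessary. Every surface with $\chi\ge0$ has meshes with cyclic symmetry of arbitrarily large order.

Finally, we determine which relations produce the bound. Let $\mathcal R$ be a subset of the three incidence relations: vertex-edge (VE), edge-face (EF) and vertex-face (VF). The *$\mathcal R$-test* starts from the ranks and refines colors along the relations in $\mathcal R$, in both directions. Graph WL corresponds to $\{\mathrm{VE}\}$. Hypergraph WL (Feng et al., 2024), with all edges and faces as hyperedges, corresponds to $\{\mathrm{VE},\mathrm{VF}\}$.

**Theorem 4.12.** *Fix a closed surface with $\chi<0$.*

1. *If $\mathcal R$ contains VE and EF, the $\mathcal R$-test produces at least $n/(84|\chi|)$ colors on every mesh with $n$ cells.*
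2. *Otherwise there are arbitrarily large meshes with $n$ cells on which it produces $O(\log n)$ colors and a class of size $\Omega(n)$. For graph and hypergraph WL these meshes are simplicial, and the large class consists of vertices.*

Hypergraph WL has access to exactly the same cells as CCWL. The exponential gap is thus caused by the containment of edges in faces.

## 5. Combinatorial Complex Neural Networks

With injective aggregation and update functions, a combinatorial complex neural network induces the same partition as CCWL after each layer. With arbitrary functions, its partition is at most as fine (Xu et al., 2019; Bodnar et al., 2021a). The corresponding statements hold for graph and hypergraph networks. A partition of $n$ cells stabilizes within $n$ rounds, so Section 4 gives the following.

**Corollary 5.1.** *On a mesh with $n$ cells and $\chi<0$, an injective combinatorial complex network with $n$ layers assigns each embedding to at most $84|\chi|$ cells. On the simplicial meshes of Theorem 4.12, every featureless network bounded by graph or hypergraph WL outputs $O(\log n)$ distinct embeddings, at any depth and width.*

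The bound on flags also gives a complete test. Fix a total order on triples of color names. On a mesh with $n$ cells, proceed as follows.

1. Run CCWL for $n$ rounds and select all flags with the least color triple.
2. For each selected flag, mark its three cells and run CCWL again for $n+1$ rounds.
3. Output the multiset of the resulting color histograms.

**Theorem 5.2.** *Two meshes with $\chi<0$ have the same output if and only if they are isomorphic. The procedure uses at most $84|\chi|+1$ runs of CCWL.*

The proof is in Appendix B. That a marked flag determines a map is standard. Theorem 4.10 shows that ordinary message passing leaves only boundedly many flags to try. With canonical color refinement on the incidence graph (Berkholz et al., 2017), an equivalent invariant costs $O(|\chi|\,n\log n)$ time. Specialized map isomorphism algorithms are already linear on a fixed surface (Kawarabayashi et al., 2020). The gain here is over the tuple-based message passing tests of Section 2.

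## 6. Conclusion

On a surface with $\chi<0$, CCWL determines every cell up to at most $84|\chi|$ candidates, and this number is exact on every closed surface of this kind. Graph and hypergraph message passing admit no bound of this type. The results concern stable colorings, so they do not give a guarantee at fixed depth. We have not determined the optimal constant for surfaces with boundary, and we make no claim about higher dimensions.

# A. Proof of the Hurwitz Bound

We repeatedly use one consequence of connectedness: a nonempty set of triangles that is closed under crossing edges contains every triangle.

## A.1. Subdivisions and Regions

***Proof of Lemma 4.3.*** The three cells of a flag have different ranks, hence different colors. Fix a vertex color $V$, an edge color $E$ and a face color $F$. The number of flags with these colors through a $V$-vertex is its number of $E$-edges times the number of $F$-faces at an $E$-edge. Both factors depend only on colors. The counts through an edge and through a face are similar products. Thus the subdivision has uniform triangle counts.

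Suppose the surface has boundary. Colors recognize boundary edges, which lie in one face, and boundary vertices, which lie in a boundary edge. Doubling multiplies the counts at boundary colors by two and keeps the others, so the double is uniform. A chain of boundary cells spans a simplex in the boundary, so the double is simplicial.

It remains to exclude a lens in a simplicial triangulation. Its two sides cannot lie on distinct edges, since these would be parallel. If they lie on the same edge, the surface is a sphere. ∎

***Proof of Lemma 4.4.*** A region without vertices is a single open triangle. Any other region $R$ is the union of the open stars of the vertices in one component $I$ of the graph on the colors outside $\Sigma$.

Let $\Omega$ be the set of colors occurring in $I$. By uniformity, $\Omega$ is a component of the color adjacency graph with $\Sigma$ deleted. For adjacent $X,Y\in\Omega$, counting edges gives
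$$|I\cap X|\,d_X(Y)=|I\cap Y|\,d_Y(X),\qquad |X|\,d_X(Y)=|Y|\,d_Y(X).$$
Hence $\lambda_R=|I\cap X|/|X|$ is independent of $X\in\Omega$.

Every open simplex of $R$ has a vertex in $I$. For each color set meeting $\Omega$, the region therefore contains the fraction $\lambda_R$ of all simplices with that color set. The alternating sum of these counts is $\chi(R)$. So $\chi(R)/\lambda_R$ depends only on $\Omega$.

A region is a connected non-compact surface. It has positive Euler characteristic only if it is a disc, and then $\chi(R)=1$. If one region with color set $\Omega$ is a disc, all are therefore discs, with the same $\lambda_R$. ∎

Sides correspond to triangles with two colors in $\Sigma$. It follows that if one of these regions is a lens or a pocket, then all are, with the same boundary word.

***Proof of Lemma 4.5.*** Cut along the boundary walk to obtain a closed triangulated disc $D$. Its boundary vertices are $p,u_1,q$, or $p,u_1,q,u_2$. Let $\Sigma=\{P,U,Q\}$, and let $\Omega$ be the set of interior colors.

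Every interior edge has an interior endpoint, and each interior vertex has its entire star in $D$. The interior vertices induce a connected graph, and every boundary vertex has an interior neighbor. By uniformity, a path of adjacent colors that stays in $\Omega$ until its last term lifts to a path in $D$ from any vertex of its first color.

*Step 1: no parallel edges join an interior vertex to a boundary vertex.* Suppose such edges exist between colors $Y\in\Omega$ and $X\in\Sigma$. Then $d_Y(X)\ge2$. Take an innermost 2-cycle with these colors. Its interior is not a lens, so it contains a $Y$-vertex. All $X$-edges of that vertex end at the single $X$-vertex of the 2-cycle. This gives a smaller 2-cycle, a contradiction.

*Step 2: adjacent colors $X,Y\in\Omega$ satisfy $d_X(Y)=1$ or $d_Y(X)=1$.* Otherwise their graph in $D$ has minimum degree at least two. Choose a cycle $Z$ in this graph with minimal interior. The interior contains no edge or vertex of the graph, since following edges from it would give a cycle with smaller interior. There is no lens, so $Z$ has length at least four. Let $x,y,x',y'$ be consecutive vertices of $Z$.

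Deleting one color leaves the graph of $D$ connected, because a walk can bypass a deleted vertex along its link. By Menger's theorem, the color graph of $D$ has two disjoint paths from $\{X,Y\}$ to $\Sigma$. Shorten them so that they meet these two sets only at their ends. One ends at $P$ or $Q$. After renaming, it runs from $X$ to $P$, and the other runs from $Y$ to $U$ or $Q$.

The lifts of the first path from $x$ and $x'$ both end at $p$. The lifts of the second from $y$ and $y'$ end on the boundary path obtained by deleting $p$. We obtain two disjoint connected subgraphs, one joining $x$ to $x'$ and the other joining $y$ to $y'$. They meet $Z$ only at these four vertices and otherwise lie outside $Z$. This contradicts the Jordan curve theorem.

*Step 3: the case $d_Y(U)\le1$ for all $Y\in\Omega$.* By Step 1 this case includes all pockets with three sides, and also $d_Y(P),d_Y(Q)\le1$. Together with Step 2, every interior edge has colors $X,Y$ with $Y\in\Omega$ and $d_Y(X)=1$.

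Such a $Y$-vertex lies in exactly two triangles containing color $X$. If two different triples contain $\{X,Y\}$, each therefore occurs once per $Y$-vertex, and they occur equally often in $D$. Crossing interior edges shows that all triples in $D$ occur equally often. A triangle containing colors $P$ and $U$ lies on a boundary edge $pu_i$. The common count is thus at most one for three sides, and at most two for four.

*Step 4: the case $d_Y(U)\ge2$ for some $Y\in\Omega$.* By Step 1 the pocket has four sides, and every $Y$-vertex has one edge to each of $u_1,u_2$. Lifting a color path from $Y$ to $P$ joins each $Y$-vertex to $p$ through colors in $\Omega\setminus\{Y\}$. Given two paths $u_1yu_2$ and $u_1y'u_2$, one would separate the middle vertex of the other from $p$. So $D$ has only one $Y$-vertex $y$.

The path $u_1yu_2$ cuts $D$ into discs with words $PUYU$ and $YUQU$. Cut them further along the edges $py$ and $yq$, if present. A resulting piece containing a vertex would be a smaller pocket. Hence $y$ is the only interior vertex. The disc consists of two triangles colored $\{P,U,Y\}$ and two colored $\{Q,U,Y\}$. ∎

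## A.2. The Two Reductions

***Proof of Lemma 4.6.*** Take a pocket with the fewest triangles, with boundary colors $P,U,Q$ and interior colors $\Omega$. By Lemma 4.4, all vertices with colors in $\Omega$ lie in pockets with the same word and the same triangle counts. Let there be $m$ of these pockets.

Delete those vertices and their edges. A pocket with three sides becomes one triangle. In a pocket with four sides, add the diagonal between its $P$-corner and $Q$-corner, producing two triangles. Call the result $K'$.

*Uniformity.* At a surviving vertex, the number of corners of these pockets is half the number of incident sides. It is determined by the old triangle counts. Each corner contributes a number of new triangles that depends only on its color. So $K'$ is uniform.

*Levels.* By Lemma 4.5, each deleted triple had level at most $m$ for three sides, or $2m$ for four. The triple $\{P,U,Q\}$ gains exactly that many triangles. Other levels are unchanged, so $N(K')\ge N(K)$.

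*Lenses.* The only surviving two-color graph that can change is $K[\{P,Q\}]$. A lens of $K'$ would therefore have a new diagonal as a side, and would contain a $U$-vertex. By Lemma 4.4, all $\{P,Q\}$-regions of $K'$ containing a $U$-vertex would be lenses. Every new diagonal would then have lenses on both sides.

Erasing the diagonals joins these lenses in paths or cycles. A path forms a lens of $K$. A cycle forms a region with Euler characteristic zero and no sides. This region is the whole surface minus finitely many points, which forces $\chi\ge0$. Both cases are impossible. ∎

***Proof of Lemma 4.7.*** The graph $K[\{U,P\}]$ is a union of disjoint stars centered at the $P$-vertices. Contract each star to its center. This preserves the surface and turns the triangles containing both colors into two-sided faces.

These faces meet along edges in paths or cycles. A cycle would contain every face, with as many edges as faces, giving $\chi>0$. So only paths occur. Collapse each path to one edge. The result is a colored triangulation $K'$.

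For colors $X,Y\notin\{U,P\}$, the new counts are
$$t'_P(X,Y)=t_P(X,Y)+d_P(U)\,t_U(X,Y),\qquad t'_X(P,Y)=t_X(P,Y)+t_X(U,Y).$$
All other counts are unchanged. Thus $K'$ is uniform and has the claimed levels.

A graph on two colors outside $\{U,P\}$ keeps its embedding, so it acquires no lens. Suppose $K'$ has a $\{P,X\}$-lens $R'$. Its interior vertices are those of a $\{U,P,X\}$-region $R$ of $K$. Passing from $R$ to $R'$ removes equally many open edges and triangles, so $R$ is a disc.

Exactly two sides of $R$ involve color $X$. The rest of its boundary walk lies in one of the stars. There are two cases.

- If $d_U(X)=0$, every $U$-vertex is a leaf of $K[\{U,P,X\}]$. Adding the leaves on this walk and their edges to $R$ gives a $\{P,X\}$-lens of $K$.
- If $d_U(X)>0$, the walk cannot turn back along the $UP$-edge at a $U$-vertex, since that vertex also has an $X$-edge. Its part in the star then reads $P$, $U$, $UP$, $PU$ or $UPU$. So $R$ is a lens or a pocket.

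Both cases contradict the hypotheses. ∎

## A.3. Irreducible Triangulations

***Proof of Lemma 4.8.*** By Lemma 4.6 there are no pockets. Write $N=N(K)$. By Lemma 4.7 and irreducibility, every triple not containing both $U$ and $P$ has level less than $N$.

Let $u$ have color $U$. Its degree is at least three, since the open star of a vertex of degree two is a lens. Exactly two triangles at $u$ contain color $P$, so some triangle at $u$ does not. Its triple has level at least $|U|$, and hence $N>|U|$. It follows that:

- both triangles containing $P$ have the same triple $\{U,P,X\}$;
- $N=2|U|$ and $d_U(X)\ge2$;
- every other triple occurs at most once at $u$.

The link of $u$ contains a further color $Y$. No such color has $d_U(Y)=1$. Otherwise Lemma 4.7 applied to $U,Y$ would retain the level of $\{U,P,X\}$, contrary to irreducibility. So every color in the link except $P$ occurs at least twice.

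In particular, at least four triangles at $u$ contain color $Y$. Their third colors are distinct and differ from $P$. The link thus has at least five colors besides $P$, and its length is at least $2\cdot5+1=11$. ∎

***Proof of Lemma 4.9.*** With three colors, the degrees are $2a,2b,2c$ for positive integers $a,b,c$, and all $N=N(K)$ triangles have one triple. Euler's formula gives
$$|\chi|=\frac N2\Big(1-\frac1a-\frac1b-\frac1c\Big).$$
As in Hurwitz's proof, the least positive value of the bracket is $1/42$, attained at $(2,3,7)$. Hence $N\le84|\chi|$.

Now assume there are at least four colors. Call a color *simple* if its links use exactly two colors. Two simple colors are never adjacent. If they were, the triangles containing them would be closed under crossing edges, leaving only three colors.

By Lemma 4.8, in a link of length at most ten each color occurs at least twice. All degrees are therefore at least four. Degree five is impossible, because a link on two colors has even length. Call vertices of degree four *small*. Their colors are simple, so each triangle has at most one small vertex.

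*Step 1: curvature.* Give the corners of a triangle weights $\frac14,\frac18,\frac18$ if it has a small vertex, with $\frac14$ at that vertex. Otherwise give each corner weight $\frac16$. Let $\kappa(x)$ be one minus the total weight at $x$. Each triangle has total weight $\frac12$, so
$$\sum_x\kappa(x)=\chi.$$

Small vertices have $\kappa=0$. Let $x$ be another vertex, of degree $d$, with $j$ edges to small vertices. Then $r=d-2j$ of its triangles have no small vertex, and
$$\kappa(x)=1-\frac j4-\frac r6.$$
These numbers depend only on the color of $x$. In the link of $x$, the two neighbors of a small vertex have equal color. We claim that $\kappa(x)\le-d/48$ unless $(j,r)$ is $(0,6)$ or $(4,0)$, where $\kappa(x)=0$.

If $d\ge10$, then $\kappa\le1-d/8\le-d/40$. For $6\le d\le9$, every color in the link occurs at least twice, so $j\ne1$. The remaining cases are as follows.

- If $j=0$ and $d\ge7$, then $\kappa=1-d/6\le-d/42$.
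- If $j\in\{2,3\}$, the link has a single small color, always flanked by one other color. Since $x$ is adjacent to a simple color, its link has a third color. This color occurs at least twice, giving $r\ge4$. So $(j,r)$ is $(2,4)$ or $(2,5)$, and $\kappa$ is $-\frac16$ or $-\frac13$. Both satisfy the claim.
- If $j=4$, then $r\le1$. For $r=1$, equality of flanking colors would propagate around the link and give the remaining triangle two equal colors. So $r=0$.

This proves the claim. Call a color *negative* if $\kappa<0$. Such a color exists because $\chi<0$. Since no curvature is positive, each negative color $X$ of degree $d$ satisfies
$$\#\{\text{triangles containing color }X\}=d\,|X|\le48|\chi|.\tag{1}$$

*Step 2: some color $X$ has $(j,r)=(4,0)$.* Its links alternate between small vertices and a single color $Y$. Every triangle at one of these small vertices contains color $X$. The triangles containing $X$ are therefore closed under crossing edges. Thus every triangle contains $X$, $Y$ and a small vertex. The negative color must be $Y$, and (1) gives $N\le48|\chi|$.

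*Step 3: no such color exists.* Now every color that is neither negative nor simple has degree six, with three colors occurring twice each in its link. Call these colors *hexagonal*. Counting edges shows that adjacent hexagonal colors have equal size.

Take a triple of level $N$. If it contains a negative color, (1) applies. Otherwise it contains a hexagonal color $Z$. Each $Z$-vertex has two edges to a second color of the triple, so $N\le4|Z|$.

Let $\mathcal Z$ be the component of $Z$ in the adjacency graph of hexagonal colors. Suppose no color of $\mathcal Z$ is adjacent to a negative color. A triangle has at most one simple color, so any triangle with a color in $\mathcal Z$ then has at least two. These triangles are closed under crossing edges and contain no negative color, a contradiction.

Hence some $Z'\in\mathcal Z$ is adjacent to a negative color $X$. Exactly $4|Z'|$ triangles contain both. By (1),
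$$N\le4|Z|=4|Z'|\le48|\chi|.\qquad∎$$

***Proof of Theorem 4.10.*** Start from any admissible triangulation. While it is not irreducible, replace it by one with fewer colors and at least as large a value of $N$. This terminates, so Lemma 4.9 gives $N(K)\le84|\chi|$ for every admissible $K$.

Apply this to the triangulation of Lemma 4.3. For a closed surface, its levels count the flags of each color triple. For a surface with boundary, doubling multiplies both these counts and $\chi$ by two. This proves the bound for flags.

If a cell lies in a flag with a given triple, so does every cell of its color. Distinct cells of equal rank lie in distinct flags. The bound for cells follows. ∎

# B. Sharpness, Separation and Completeness

***Proof of Proposition 4.11.*** We use the following case of the theorem of Edmonds et al. (1982). Let a closed surface have $\chi<0$, and let positive integers satisfy $V-E+F=\chi$ and $pF=2E=qV$. Then the surface has a tessellation with $F$ faces, each $p$-sided, and $V$ vertices, each of valence $q$.

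Take $p=3$, $q=7$ and $(V,E,F)=(6|\chi|,21|\chi|,14|\chi|)$. The barycentric subdivision $K$ is a uniform triangulation with three colors and $84|\chi|$ triangles. Its own barycentric subdivision is a simplicial mesh, whose cells are chains of simplices of $K$.

Color each chain by the chain of color sets of its members. This coloring is equitable. Indeed, a simplex of $K$ has exactly one face for each nonempty subset of its colors, and its number of cofaces with given colors depends only on its colors.

The $84|\chi|$ centers of the triangles of $K$ form one class. Featureless CCWL cannot split an equitable class, and Theorem 4.10 forbids a larger one. ∎

***Proof of Theorem 4.12.*** If $\mathcal R$ contains VE and EF, the stable coloring is equitable and Theorem 4.10 applies. For the second part we use rings of doubling length, as in the binary tiling of Böröczky (1974).

*The base.* The surface has a rotation of some order $k\ge3$ about a point. In orientable genus $g$, rotate the $4g$-gon with opposite sides identified. In non-orientable genus $k\ge3$, rotate the polygon $a_1a_1\cdots a_ka_k$.

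Take an invariant simplicial triangulation with the center as a vertex, and remove the open star of the center. Let $w_0,\dots,w_{k-1}$ be one orbit on the resulting boundary, in cyclic order. Add a vertex $a_i$ coned to the boundary arc from $w_i$ to $w_{i+1}$, and add the triangles $a_ia_{i+1}w_{i+1}$. The new boundary is a $k$-cycle whose vertices form one orbit. Color the vertices of this base by their orbits.

*The rings.* Given a boundary cycle $a_0,\dots,a_{\ell-1}$, add a cycle $b_0,\dots,b_{2\ell-1}$ and the triangles $a_ib_{2i}b_{2i+1}$. Fill each quadrilateral $a_i,a_{i+1},b_{2i+2},b_{2i+1}$ with four triangles around a new vertex $m_i$. Indices are cyclic. Give all $b_i$ one new color and all $m_i$ another.

The triangles of this ring at each vertex have the following colors.

| Vertex | Incident triangles |
|---|---|
| $a_i$ | one $abb$, two $aam$, two $abm$ |
| $b_i$ | one $abb$, one $abm$, one $bbm$ |
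| $m_i$ | one $aam$, two $abm$, one $bbm$ |

Attach $h$ rings in succession, and cone off the last cycle with a vertex of a new color. The result is a simplicial mesh on the original surface with $n=\Theta(2^h)$ cells. Its last cycle has $k2^h$ vertices of one color.

*Stability.* Color each edge and triangle by the multiset of its vertex colors. This uses $O(h)$ colors in total. By the table and the symmetry of the base, the color of a vertex determines the colors of its incident triangles, with multiplicities. It also determines those of its incident edges, since every edge lies in two triangles.

The coloring is therefore stable under VE and VF. Every test with $\mathcal R\subseteq\{\mathrm{VE},\mathrm{VF}\}$ produces a partition at least as coarse. The dual meshes give the same conclusion for $\mathcal R\subseteq\{\mathrm{EF},\mathrm{VF}\}$. These two cases cover every remaining $\mathcal R$. ∎

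***Proof of Theorem 5.2.*** The procedure is invariant under isomorphism, and Theorem 4.10 bounds the number of selected flags. We show that marking a flag makes every stable color unique.

Suppose the cells of a flag $(v,e,f)$ have unique colors. Let $v'$ be the other endpoint of $e$. Any vertex with the color of $v'$ must lie in $e$, so that color is unique. The same argument applies to the other face at $e$, if there is one. Let $e'$ be the other edge of $f$ at $v$. Any edge with the color of $e'$ is incident with both $v$ and $f$, so this color is unique too. Any two flags are connected by changing one cell at a time, so uniqueness spreads to all cells.

If two outputs agree, two marked runs have the same histogram. In both runs the colors after $n$ rounds are unique. The color of a cell after $n+1$ rounds records its previous color and those of its boundary cells. Matching cells of equal color therefore preserves ranks and incidences, and is an isomorphism. ∎
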